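# How much compression can flatness alone guarantee? Optimal bounds for deep ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness, the trace of the loss Hessian, bounds how much a network stretches small input perturbations. The bounds of Ma and Ying and of Chen, Recanatesi and Shea-Brown also contain a weight norm, so they leave open whether a flat network must compress anything. We determine the best weight-free bound for fully connected ReLU networks with biases. At depth $L\ge3$ and width $m$, a network whose sharpness exceeds its output dimension by $\varepsilon$ has median local sensitivity $O(m^{(L-2)/2}\varepsilon^{L/(2L-2)})$. We construct networks that attain this rate in every output direction at almost every input, and we find the optimal rate at every upper quantile.

For $N\ge3$ balanced, separable classes, the infimum of sharpness over interpolating networks is $N+2\sqrt{N-1}$. Within $\varepsilon$ of this value, and for $L\ge4$, the optimal rates are $m^{(L-3)/2}\varepsilon^{(L-1)/(2L-4)}$ for outputs and $m^{L-2}\varepsilon^{1/2}$ for penultimate features. Minimizing sharpness therefore forces compression, but only once the excess is polynomially small in the width. The upper bounds hold for continuous input distributions and for large samples from them. We show that they fail on small samples.

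## 1 Introduction

Flat minima have long been associated with simple models (Hochreiter & Schmidhuber, 1997), although their relation to generalization is unreliable (Dinh et al., 2017; Wen et al., 2023). Building on Ma & Ying (2021), Chen et al. (2026) propose that sharpness instead measures the local compression of representations. Their Proposition 3.8 bounds the maximum local sensitivity (MLS) of a network $f$ by its sharpness $S$:

$$
\frac1n\sum_{i=1}^n\|\nabla_xf(x_i)\|_2\le\|W_1\|_2\Big(\frac1n\sum_{i=1}^n\|x_i\|^{-2}\Big)^{1/2}S^{1/2}.\tag{1}
$$

They prove a similar bound for the local volumetric ratio (LVR). They also caution that growth of the first-layer weights $W_1$ could offset a decrease in sharpness, and suggest using knowledge of the data distribution to tighten the bounds.

We determine how far this can go if the weights are to disappear altogether. Our contributions are as follows.

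1. **A weight-free bound at every depth.** Sharpness, width and depth bound every quantile of local sensitivity (Proposition 3.2).
2. **Compression in nearly flattest classifiers.** As sharpness approaches its least possible value, the Jacobians of the outputs and penultimate features vanish in probability (Propositions 3.5 and 3.6). The feature dimension may exceed the number of classes.
3. **Matching lower bounds.** These rates are optimal simultaneously in width, excess sharpness and quantile (Proposition 4.1). The population mean of the sensitivity admits no weight-free bound (Corollary 4.2).
4. **Volume and dimensionality.** Up to a constant fraction of the bound, the singular values of the Jacobian can be prescribed freely at almost every input (Proposition 4.3).

**On bound tightness.** "Optimal" means up to constants depending on the depth, output dimension and data distribution, in the ranges of Proposition 4.1. We do not optimize the dependence on the input dimension.

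**Paper organization.** Section 2 fixes the setting and reviews earlier bounds. Section 3 gives the upper bounds and Section 4 the constructions. Section 5 returns to the weight factor in (1). Proofs are in the appendices.

## 2 Background and setup

A network of depth $L\ge3$ maps $x\in\mathbb R^M$ to $f(x)\in\mathbb R^N$, where $N\le M$, by

$$
h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l),\qquad f=z_L .
$$

Here $\sigma(t)=\max(t,0)$, and each hidden layer has at most $m$ neurons. Every weight and bias is a parameter, including those equal to zero. Put $D_l=\operatorname{diag}\mathbf 1[z_l>0]$, $J_L=I$ and $J_l=J_{l+1}W_{l+1}D_l$. Thus $J_l=\partial f/\partial z_l$. With the convention $\sigma'(0)=0$, every hidden layer satisfies

$$
\nabla_xh_l=D_lW_l\cdots D_1W_1,\qquad \nabla_xf=J_l\nabla_xh_l .
$$

An input is *regular* if no hidden preactivation vanishes there. At such an input, $f$ is locally affine in each single parameter. The Hessian trace of $\frac12\|f(x)-y\|^2$ is then, whatever the label $y$,

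$$
s(x)=\|\nabla_\theta f(x)\|_F^2=\sum_{l=1}^L\|J_l\|_F^2\big(1+\|h_{l-1}\|^2\big).\tag{2}
$$

The **sharpness** on an input distribution $\mu$ is $S=\mathbb E_\mu s(x)$. For an empirical distribution this is the quantity in (1). The last term of (2) is $N+N\|h_{L-1}\|^2$, so $S\ge N$. In all our constructions, almost every input is regular.

Earlier links between curvature and input sensitivity in deep nonlinear networks retain further properties of the network. These include weight norms (Ma & Ying, 2021; Chen et al., 2026), layerwise factors of the Gauss–Newton matrix (MacDonald et al., 2023), and a Lipschitz constant of the features (Walter et al., 2026).

Weight-free consequences of flatness are known for one hidden layer (Mulayoff et al., 2021; Nacson et al., 2023; Liang et al., 2025; Vardhan et al., 2026). They are also known for deep linear networks (Mulayoff & Michaeli, 2020; Gatmiry et al., 2023), where the exponent $L/(2L-2)$ already appears. Jacot (2023) obtains this exponent for deep ReLU networks, with input derivatives of the tangent kernel in place of sharpness. To our knowledge, the optimal dependence on width has not been determined for deep ReLU networks.

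We borrow two ideas. Counting linear pieces and composing sawtooth functions are standard in the study of expressivity (Montúfar et al., 2014; Telgarsky, 2016). Our lower bound on the sharpness of a classifier adapts the Cauchy–Schwarz argument of Wen et al. (2023).

## 3 From excess sharpness to compression of representations

**Key assumptions.** The input distribution $\mu$ has a density $p$ with

$$
\kappa:=\sup_{\|u\|=1}\int_{u^\perp}\operatorname*{ess\,sup}_{t\in\mathbb R}p(x'+tu)\,dx'<\infty .
$$

This holds for every bounded density with bounded support. Any distribution convolved with $\mathcal N(0,\tau^2I)$ has $\kappa\le1/(\tau\sqrt{2\pi})$. In this section $\varepsilon>0$, $0<\delta<1$, and $C$ is $\kappa\sqrt M$ times a constant depending only on $L$ and $N$.

### 3.1 Sharpness alone bounds local sensitivity at most inputs

Since the mean sensitivity will turn out to be unbounded, we work with quantiles.

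**Definition 3.1.** The **$\delta$-quantile sensitivity** of a map $g$ is

$$
\operatorname{MLS}_\delta(g)=\inf\{\lambda\ge0:\ \mu(\|\nabla_xg\|_2>\lambda)\le\delta\}.
$$

Our bounds use the rate

$$
R_k=\frac{m^{(k-1)/2}}{\delta}\Big(\frac\varepsilon\delta\Big)^{\frac{k+1}{2k}}.
$$

**Proposition 3.2.** *Every network with $S\le N+\varepsilon$ satisfies $\operatorname{MLS}_\delta(f)\le CR_{L-1}$.*

The proof, in Appendix A, combines two observations. If $h_{l-1}$ is large, (2) makes $J_l$ small. If $h_l$ is small, it can be steep only on a small set, because $z_l$ has at most $(m+1)^{l-1}$ linear pieces along a line. At each input we choose the first layer whose activations fall below a suitable threshold, so that both observations apply.

The volumetric ratio at an input is the product of the $N$ singular values of $\nabla_xf$. It is therefore at most $(CR_{L-1})^N$ with probability at least $1-\delta$.

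### 3.2 Nearly flattest classifiers must compress

In the *classification setting* there are $N\ge3$ equally likely classes with one-hot labels $y\in\{e_1,\dots,e_N\}$. We call the classes *separable* if they have compact supports, each strictly separated from the union of the others by a hyperplane. Put

$$
S^*=N+2\sqrt{N-1}.
$$

**Lemma 3.3.** *Every network satisfies $S\ge S^*-2\sqrt N\,\mathbb E\|f-y\|$. If the classes are separable and $m\ge N$, then $S^*$ is the infimum of $S$ over networks with $f=y$ almost surely.*

**Definition 3.4.** A classifier is **$\varepsilon$-flattest** if $\mathbb E\|f-y\|\le\varepsilon$ and $S\le S^*+\varepsilon$.

**Proposition 3.5.** *If $\varepsilon/\delta\le1/(100\sqrt N)$, every $\varepsilon$-flattest classifier satisfies $\operatorname{MLS}_\delta(f)\le CR_{L-2}$.*

The proofs are in Appendix B. Fitting the labels fixes the scale of the last hidden layer, which removes one layer from the rate. At depth three the bound is $C\varepsilon/\delta^2$, independent of width. At every depth it tends to zero with $\varepsilon$, whereas the factor $S^{1/2}$ in (1) stays above $\sqrt N$.

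### 3.3 Connection to neural collapse

Chen et al. (2026, Section 3.5) bound the sensitivity of penultimate features using the smallest eigenvalue of $W_L^\top W_L$. This eigenvalue vanishes when there are more features than classes. Near the least sharpness, no such restriction is needed.

**Proposition 3.6.** *Every $\varepsilon$-flattest classifier satisfies*

$$
\operatorname{MLS}_\delta(h_{L-1})\le C\,\frac{m^{L-2}}{\delta}\Big(\frac\varepsilon\delta\Big)^{1/2}.
$$

This is a local form of the within-class collapse of Papyan et al. (2020). The proof is also in Appendix B.

### 3.4 The bounds persist on large training sets

Let $P$ be the number of parameters when all hidden widths equal $m$. Draw $n$ independent inputs from $\mu$, or $n/N$ from each class in the classification setting.

**Proposition 3.7.** *Suppose $n\ge C_{L,N}\,\delta^{-2}\big(P\log(nP)+\log(1/\gamma)\big)$. With probability at least $1-\gamma$, Propositions 3.2, 3.5 and 3.6 hold simultaneously for all networks when sharpness, error and quantiles are computed on the training set.*

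The proof is in Appendix C.

## 4 Constructions: the bounds cannot be improved

Throughout this section, $\mu$ also has bounded support and $m\ge8N$. The positive constants $c$ and $C'$ depend only on $L$, $N$ and $\mu$.

### 4.1 Matching lower bounds

**Proposition 4.1.** *Let $0<\delta\le1/2$.*

*(a) If $\varepsilon/\delta\ge C'm^{-(L-1)}$, some network with $S\le N+\varepsilon$ has $\operatorname{MLS}_\delta(f)\ge cR_{L-1}$.*

*(b) For separable classes, $L\ge4$ and $C'm^{-(L-2)}\le\varepsilon/\delta\le1$, some $\varepsilon$-flattest classifier has $\operatorname{MLS}_\delta(f)\ge cR_{L-2}$.*

*(c) For separable classes and every $\varepsilon>0$, some $\varepsilon$-flattest classifier has $\operatorname{MLS}_\delta(h_{L-1})\ge c\,\delta^{-1}m^{L-2}(\varepsilon/\delta)^{1/2}$.*

The network in (a) is a global minimum for the labels it generates. In (b) and (c) the labels are given.

An ordinary sawtooth network has order $m$ active neurons per layer. Their contributions to $f$ largely cancel, but (2) charges for each of them. We use two copies of a sawtooth. The first carries the signal and has at most six active neurons per layer. The second has tiny activations and switches off each tooth of the first once the input has passed it. An exact cancellation makes the derivative of the output with respect to the second copy vanish, so its cost in sharpness is arbitrarily small. Details are in Appendices D and E.

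**Corollary 4.2.** *Fix $m$ and $\varepsilon>0$, and let $r_*=(2L-2)/(3L-2)$. The supremum of $\mathbb E\|\nabla_xf\|_2^r$ over networks with $S\le N+\varepsilon$ is finite for $0<r<r_*$ and infinite for $r>r_*$.*

*Proof.* The moment equals $\int_0^1\operatorname{MLS}_\delta(f)^r\,d\delta$, and is at least $\delta\operatorname{MLS}_\delta(f)^r$ for each $\delta$. Since $R_{L-1}$ is proportional to $\delta^{-1/r_*}$, the claims follow from Proposition 3.2 and from Proposition 4.1(a) with $\delta\to0$. ∎

As $r_*<1$, no function of the sharpness, architecture and distribution that is nondecreasing in the sharpness can bound the population MLS.

### 4.2 Volume and local dimensionality

At a fixed quantile, the worst rate can occur at almost every input and in all output directions at once. We treat two cases together. In the general case put $k=L-1$ and $S_0=N$. For separable classes with $L\ge4$, put $k=L-2$ and $S_0=S^*$.

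**Proposition 4.3.** *Let $\varepsilon\ge C'm^{-k}$, with $\varepsilon\le1$ in the classification case, and let*

$$
0\le\lambda_1,\dots,\lambda_N\le c\,m^{(k-1)/2}\varepsilon^{(k+1)/(2k)}.
$$

*There is a network such that, at almost every input, $s(x)\le S_0+\varepsilon$ and $\nabla_xf$ has singular values $\lambda_1,\dots,\lambda_N$. In the classification case it also has $\|f-y\|\le\varepsilon$ almost surely.*

These conclusions are pointwise, so they hold on almost every training set of any size. Equal singular values show that the volume bound $(CR_k)^N$ is optimal at fixed $\delta$. Unequal ones give any local dimensionality $(\sum_j\lambda_j^2)^2/\sum_j\lambda_j^4$ in $[1,N]$.

### 4.3 Small training sets

**Proposition 4.4.** *In either case of Section 4.2, fix $n$ inputs in the support of $\mu$ and let $m\ge8Nn$. For every $\varepsilon\in(0,1]$ and arbitrary $\lambda_1,\dots,\lambda_N\ge0$, some network is regular at these inputs and satisfies the conclusions of Proposition 4.3 at each of them.*

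Thus Proposition 3.7 needs a sample size that grows with the width.

## 5 Discussion: the role of weight norms

Fix $\varepsilon$ and take the largest singular values allowed in Proposition 4.3. The resulting networks have bounded sharpness, MLS of order $m^{(k-1)/2}$, and $\|W_1\|_2=O(m^{(k-1)/2})$. For inputs bounded away from the origin, they attain (1) up to a factor independent of width. All the growth is carried by the weight norm.

For classifiers, the results say how accurately sharpness must be minimized. Fix $L\ge4$ and separable classes, and let $m\to\infty$. The median output sensitivity of all $\varepsilon$-flattest classifiers tends to zero exactly when

$$
\varepsilon=o\big(m^{-(L-2)(L-3)/(L-1)}\big).
$$

For penultimate features the condition is $\varepsilon=o(m^{-2(L-2)})$. At depth four the two thresholds are $m^{-2/3}$ and $m^{-4}$.

These are worst-case statements. The constructions use large weights and exact cancellations, and we make no claim that training finds them.

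## 6 Summary and conclusion

The weight norm in the sharpness–compression bound can be removed for deep ReLU networks. Doing so requires replacing the mean by a quantile and paying a factor $m^{(L-2)/2}$, or $m^{(L-3)/2}$ for nearly flattest classifiers. Both exponents are optimal. We leave open the sample sizes between order $m$ and order $P\log P$, the values of $\varepsilon$ below the ranges of Proposition 4.1(a) and (b), and other architectures.

## Appendix A: Proof of Proposition 3.2

Write $\bar m=m+1$ and $K=61\kappa\sqrt M$.

**Lemma A.1.** *For every hidden layer $l$, fixed vector $v$, and $T,\beta>0$,*

$$
\mu\big(\|D_l(z_l-v)\|\le T,\ \|\nabla_xh_l\|_F>\beta\big)\le K\bar m^{\,l-1}T/\beta .
$$

*Proof.* First let $z(t)$ be affine in a real variable, with slope $\dot z$, and let $D(t)=\operatorname{diag}\mathbf 1[z(t)>0]$. Consider the times at which $\|D(z-v)\|\le T$ and $\|D\dot z\|>\beta'$. At each of them, either the increasing coordinates or the decreasing coordinates contribute more than $\beta'^2/2$ to $\|D\dot z\|^2$.

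Suppose $t<t'$ are two times of the first kind. The set $I$ of increasing coordinates active at $t$ is still active at $t'$. Hence

$$
(t'-t)\beta'/\sqrt2\le\|z_I(t')-z_I(t)\|\le\|z_I(t')-v_I\|+\|z_I(t)-v_I\|\le2T .
$$

Reversing time treats the second kind. The times under consideration therefore have measure at most $4\sqrt2\,T/\beta'$.

Now restrict the network to a line with unit direction $u$. The map $z_1$ is affine. An interval on which $z_j$ is affine splits into at most $\bar m$ intervals on which $z_{j+1}$ is affine. So $z_l$ has at most $\bar m^{l-1}$ pieces. The chain rule with $\sigma'(0)=0$ is valid at all but finitely many points of the line, since a coordinate that vanishes on an interval has slope zero there. Summing over pieces and integrating over parallel lines gives

$$
\mu\big(\|D_l(z_l-v)\|\le T,\ \|(\nabla_xh_l)u\|>\beta'\big)\le4\sqrt2\,\kappa\,\bar m^{\,l-1}T/\beta'.\tag{3}
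$$

For a matrix $A$ and a uniformly random unit vector $u$, we have $\mathbb E\|Au\|^2=\|A\|_F^2/M$ and $\mathbb E\|Au\|^4\le3\|A\|_F^4/M^2$. By the Paley–Zygmund inequality, $\|Au\|\ge\|A\|_F/(2\sqrt M)$ with probability at least $3/16$. Average (3) over $u$ with $\beta'=\beta/(2\sqrt M)$. The lemma follows since $\frac{16}3\cdot8\sqrt2<61$. ∎

For $1\le k\le L-1$ and $a>0$, let $E_k(a)$ be the set of inputs at which

$$
\|h_k\|\le a\qquad\text{and}\qquad\|J_l\|_F^2(1+\|h_{l-1}\|^2)\le a^2\quad(1\le l\le k).
$$

**Lemma A.2.** *For every $\lambda>0$,*

$$
\mu\big(E_k(a)\cap\{\|\nabla_xf\|_F>\lambda\}\big)\le kK\bar m^{(k-1)/2}a^{1+1/k}/\lambda .
$$

*Proof.* Set $T_l=(a^{1/k}\bar m^{(k-l)/2})^l$. Then $T_0=1$, $T_k=a$, and

$$
\bar m^{\,l-1}T_l/T_{l-1}=a^{1/k}\bar m^{(k-1)/2}.
$$

For $x\in E_k(a)$, let $l\ge1$ be the first index with $\|h_l\|\le T_l$. Then $l\le k$, and either $l=1$ or $\|h_{l-1}\|>T_{l-1}$. In both cases $\|J_l\|_F\le a/T_{l-1}$.

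If $\|\nabla_xf\|_F>\lambda$, the identity $\nabla_xf=J_l\nabla_xh_l$ now gives $\|\nabla_xh_l\|_F>\lambda T_{l-1}/a$. By Lemma A.1 with $v=0$, such inputs with a given $l$ have probability at most $K\bar m^{\,l-1}aT_l/(\lambda T_{l-1})$. Sum over $l$. ∎

*Proof of Proposition 3.2.* Let $a^2=2\varepsilon/\delta$. By Markov's inequality, $s-N\le a^2$ outside a set of probability at most $\delta/2$. By (2), this inequality implies $x\in E_{L-1}(a)$. For $\lambda=CR_{L-1}$ with suitable $C$, the bound in Lemma A.2 is at most $\delta/4$. Hence $\mu(\|\nabla_xf\|_F>\lambda)\le3\delta/4$. ∎

## Appendix B: Proof of Lemma 3.3 and Propositions 3.5 and 3.6

**Decomposing the sharpness.** Write $J,D,z,h$ for the quantities of layer $L-1$, so that $J=W_LD$ and $h=Dz$. For each class $\nu$, choose a unit vector $u_\nu$ with $u_\nu^\top(e_\nu-b_L)=\|e_\nu-b_L\|$, and put $v_\nu=W_L^\top u_\nu/\sqrt N$. Then

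$$
\|J\|_F\ge\|J^\top u_\nu\|=\sqrt N\|Dv_\nu\|.\tag{4}
$$

Consequently, at an example of class $\nu$,

$$
\|J\|_F^2+N\|h\|^2\ge N\|D(z-v_\nu)\|^2+2\sqrt N\,u_\nu^\top(f-b_L).
$$

Substituting in (2) gives $s\ge N+2\sqrt N(\|y-b_L\|-\|f-y\|)+G$, where

$$
G=N\|D(z-v_\nu)\|^2+\|J\|_F^2\|h_{L-2}\|^2+\sum_{l\le L-2}\|J_l\|_F^2(1+\|h_{l-1}\|^2).
$$

The function $\Phi(b)=\frac1N\sum_\nu\|e_\nu-b\|$ is convex and invariant under permutations of coordinates, so it has a minimizer on the diagonal. There it is minimized at $\bar e=\frac1N\sum_\nu e_\nu$, with value $\rho=\sqrt{1-1/N}$. Since $S^*=N+2\sqrt N\rho$, taking expectations yields

$$
\mathbb EG+2\sqrt N\big(\Phi(b_L)-\rho\big)\le S-S^*+2\sqrt N\,\mathbb E\|f-y\|.\tag{5}
$$

Both terms on the left are nonnegative, which proves the inequality in Lemma 3.3.

**Approaching $S^*$.** For separable classes, choose affine functions $g_\nu$ that are negative on class $\nu$ and exceed $L$ on the other classes. Let $\eta>0$ and $\tau^2=\rho/\sqrt N$.

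For each $\nu$, use a chain of neurons with values $\eta\sigma(g_\nu-l+1)$ in layers $l=1,\dots,L-2$. Each is obtained from its predecessor by subtracting $\eta$ and applying $\sigma$. End the chain in layer $L-1$ with

$$
\tau\,\sigma\big(1-\sigma(g_\nu-L+3)\big).
$$

This neuron equals $\tau$ on class $\nu$ and is inactive on the others. Give it the output weights $(e_\nu-\bar e)/\tau$, and set $b_L=\bar e$.

We call this the *label network*. It is regular on the support and satisfies $f=y$. On class $\nu$, chain $\nu$ is inactive in layers $l\le L-2$, and every other chain ends in an inactive neuron. Hence $J_l=0$ for $l\le L-2$, and

$$
s=N+N\tau^2+\frac{\rho^2}{\tau^2}\big(1+O(\eta^2)\big)=S^*+O(\eta^2).
$$

This completes the proof of Lemma 3.3. ∎

**Proof of Proposition 3.6.** For an $\varepsilon$-flattest classifier, the right side of (5) is at most $3\sqrt N\varepsilon$. By Markov's inequality, with probability at least $1-\delta/2$,

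$$
G\le\alpha^2:=12\sqrt N\,\varepsilon/\delta\qquad\text{and}\qquad\|f-y\|\le4\varepsilon/\delta.\tag{6}
$$

On this event, $\|D(z-v_\nu)\|\le\alpha$ for some $\nu$. Apply Lemma A.1 to each of the $N$ vectors $v_\nu$, with $l=L-1$ and $\beta=4NK\bar m^{L-2}\alpha/\delta$. This gives $\mu(\|\nabla_xh_{L-1}\|_F>\beta)\le3\delta/4$. ∎

**Proof of Proposition 3.5.** For $N\ge3$ we have $\Phi(e_\nu)-\rho=\sqrt2\rho^2-\rho\ge1/8$. By (5), $\Phi(b_L)-\rho\le3\varepsilon/2$. Since $\Phi$ is 1-Lipschitz, $\|e_\nu-b_L\|\ge1/8-3\varepsilon/2$ for every $\nu$.

The assumption on $\varepsilon/\delta$ gives $\alpha\le1$, and it gives $\|f-b_L\|\ge1/16$ on the event (6). There, by (4),

$$
\tfrac1{16}\le\|Jh\|\le\|J\|_F\big(\|D(z-v_\nu)\|+\|Dv_\nu\|\big)\le\|J\|_F(1+\|J\|_F).
$$

Thus $\|J\|_F\ge1/17$, and $G\le\alpha^2$ implies $\|h_{L-2}\|\le17\alpha$. It follows that $x\in E_{L-2}(17\alpha)$. Lemma A.2 with $\lambda=CR_{L-2}$ now gives $\mu(\|\nabla_xf\|_F>\lambda)\le3\delta/4$. ∎

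## Appendix C: Proof of Proposition 3.7

We use two published facts.

- Any $r$ real polynomials of degree at most $d$ in $P'$ variables realize at most $(8edr)^{P'}$ sign patterns. This follows from Warren's bound in the form given by Goldberg & Jerrum (1995).
- If a class of sets cuts at most $\Pi(n)$ subsets from any $n$ points, then $\Pr(\sup_A|\mu_n(A)-\mu(A)|>t)\le8\Pi(n)e^{-nt^2/32}$, where $\mu_n$ is the empirical measure (Devroye et al., 1996, Theorem 12.5).

For fixed $l$, the sets in Lemma A.1 are indexed by $(\theta,v,T,\beta)$, which has $P'\le3P$ coordinates. Narrower networks are included by adding inactive neurons. We count layer by layer, as in Bartlett et al. (1998).

Fix $n$ inputs. Once the signs in earlier layers are fixed, the $nm$ preactivations of the next layer are polynomials of degree at most $L$ in $\theta$. Once the signs through layer $l$ are fixed, membership is decided by $2n$ polynomials of degree at most $2L$. Hence $\Pi(n)\le(32eLnm)^{3LP}$.

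Take a union bound over $l$. In the classification setting, apply the second fact to each class and average. With probability at least $1-\gamma$, Lemma A.1 then holds for $\mu_n$, simultaneously for all its sets, with additive error $\delta/(4(L+N))$.

Each of the three proofs applies that lemma to at most $L+N$ sets, and otherwise uses the distribution only through Markov's inequality and class balance. The exceptional probability therefore grows from $3\delta/4$ to at most $\delta$. ∎

## Appendix D: A sawtooth with small sharpness

**The function.** Fix integers $k,q\ge1$, an offset $\xi\in[0,1)$, and a nonconstant affine function $t_1(x)$. Put $Q=2q$ and $(\omega_0,\omega_1,\omega_2)=(1,-2,1)$. The function $\Lambda(u)=\sum_j\omega_j\sigma(u-j)$ is a tent of height one supported on $[0,2]$. Define

$$
u_{l,i}=Qt_l-2i\quad(0\le i<q),\qquad t_{l+1}=\sum_i\Lambda(u_{l,i})-\xi .
$$

Call $x$ *steep* if $t_l\in(0,1)$ and $Qt_l\notin\mathbb Z$ for all $l\le k+1$. At a steep input, $|dt_l/dt_1|=Q^{l-1}$ for these $l$. When $\xi=0$, all but finitely many values $t_1\in(0,1)$ are steep. Steepness is an open condition and each $t_l$ is continuous in $\xi$, so

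$$
\mu(\text{steep})\to\mu(0<t_1<1)\qquad\text{as }\xi\to0.\tag{7}
$$

**Control neurons.** Layer $l\le k$ contains the $4q$ neurons $\eta\,\sigma(u_{l,i}-j)$, for $j=0,1,2,3$. Since $t_{l+1}$ is affine in their values, the control neurons of layer $l+1$ need read only those of layer $l$. The scale $\eta>0$ is always chosen last. Terms $O(\eta^2)$ are uniform over the bounded support, with constants depending on the earlier choices.

**Signal neurons.** Let $k\ge2$ and $a^2\ge Q^{-k}$, with $a>0$, and set

$$
A_l=\big(a^{1/k}Q^{(k-l)/2}\big)^l,\qquad B=a^{1+1/k}Q^{-(k-1)/2}.
$$

These scales satisfy

$$
A_0=1,\quad A_l\ge1\ \ (l<k),\quad A_k=a,\quad BQ^{k-l}=aA_l/A_{l-1},\quad B\le a^2.\tag{8}
$$

Layer 1 contains the signal neuron $A_1\sigma(t_1+1)$. For $1\le l<k$, layer $l+1$ contains the $3q$ signal neurons $A_{l+1}\sigma(\zeta_{l,i,j})$, where

$$
\zeta_{l,i,j}=u_{l,i}-j-(4-j)\,\sigma(u_{l,i}-3),\qquad j=0,1,2.\tag{9}
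$$

The first occurrence of $u_{l,i}$ in (9) is read from the signal neurons of layer $l$. The term $\sigma(u_{l,i}-3)$ is read from a control neuron.

To check that this is possible, abbreviate $u=u_{l,i}$ and $\zeta_j=\zeta_{l,i,j}$. Then

$$
\zeta_j=\begin{cases}u-j,&u\le3,\\(3-j)(4-u),&u\ge3.\end{cases}\tag{10}
$$

Since $\sum_j\omega_j(3-j)=0$, we have $\sum_j\omega_j\sigma(\zeta_j)=\Lambda(u)$ for all $u$. So the next layer can read $t_{l+1}$ from these sums. Layer 2 actually reads $\max(t_1,-1)$. This changes no activation, because its signal neurons are strictly inactive whenever $t_1<0$.

The *block* consists of both kinds of neurons. It has width at most $7q$, and its output is $Bt_k$, read from the signal neurons of layer $k$. In the next lemma, $J_l$ is the gradient of this output with respect to $z_l$.

**Lemma D.1.** *Suppose that $\xi>0$, or that $\xi=0$ and $0<t_1<1$ on the support. Apart from finitely many values of $t_1$, every input in the support is regular and satisfies the following.*

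*(i) If $0<t_1<2$, then $\|J_l\|\le4a/A_{l-1}$ and $\|h_l\|^2\le54A_l^2+O(\eta^2)$ for $1\le l\le k$.*

*(ii) Otherwise, $J_l=0$ for $1\le l\le k$, and $\|h_k\|^2=O(\eta^2)$.*

*Proof.* A preactivation can vanish only if $t_1=-1$ or some $Qt_l$ lies in $\{0,\dots,Q+2\}$. As a function of $t_1$, each $t_l$ has finitely many affine pieces, and each piece is nonconstant or equal to $-\xi$. If $\xi=0$, there are no constant pieces in $(0,1)$. This proves regularity.

We next show that the entries of $J_l$ at control neurons vanish. A triple of signal neurons affects the output only through $\sum_j\omega_j\sigma(\zeta_j)$. Its control neuron is active only when $u>3$. In that case the three $\zeta_j$ have the same sign by (10), so the derivative of the sum with respect to the term $\sigma(u-3)$ is

$$
-\mathbf 1[u<4]\sum_j\omega_j(4-j)=0.
$$

All other nonzero weights leaving control neurons lead to control neurons. Downward induction on $l$ proves the claim.

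With the control neuron held fixed, the derivative of the same sum with respect to $u$ is $\sum_j\omega_j\mathbf 1[\zeta_j>0]=\Lambda'(u)$. The supports of the tents have disjoint interiors. Hence the derivative of the output with respect to the signal copy of $t_l$ has modulus at most $BQ^{k-l}$.

A triple has an active neuron only when $0<u<4$, which holds for at most two indices $i$. Since $\sum_j\omega_j^2=6$, (8) gives

$$
\|J_l\|\le\sqrt{12}\,BQ^{k-l}/A_l\le4a/A_{l-1}.
$$

When $0<t_1<2$, each of the at most six active signal neurons in layer $l$ has value at most $3A_l$. This proves (i).

Outside this range no $u_{1,i}$ lies in $(0,4)$, so $t_2=\dots=t_k=-\xi$. All signal neurons in layers $2,\dots,k$ are then inactive, which proves (ii). ∎

Let $\chi=\mathbf 1[0<t_1<2]$. From now on, $C_1$ denotes constants depending only on $L$, $N$ and $\mu$. Because $x$ is bounded and $A_{l-1}\ge1$ for $l\le k$, the lemma gives

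$$
\sum_{l\le k}\|J_l\|^2(1+\|h_{l-1}\|^2)+\|h_k\|^2\le C_1a^2\chi+O(\eta^2).\tag{11}
$$

At a steep input, the derivative of the output with respect to $t_1$ has modulus

$$
BQ^{k-1}=a^{1+1/k}Q^{(k-1)/2}.\tag{12}
$$

## Appendix E: Proof of Propositions 4.1, 4.3 and 4.4

**Proof of Proposition 4.1.** On the support, the first input coordinate lies in an interval of some length $\ell$. Divide it into $\lfloor3/(4\delta)\rfloor$ equal parts. One part has probability at least $4\delta/3$, and its length $w$ is at most $3\ell\delta$. Let $t_1$ map this part affinely onto $[0,1]$. The first coordinate has density at most $\kappa$, so

$$
\|\nabla_xt_1\|\ge\frac1{3\ell\delta},\qquad\mathbb E\chi\le2\kappa w\le6\kappa\ell\delta.\tag{13}
$$

Take $q=\lfloor m/8\rfloor$, so that $Q\ge m/8$ and $7q+N\le m$. By (7), we may choose $\xi>0$ with $\mu(\text{steep})>\delta$. Put $a^2=c_1\varepsilon/\delta$ for a small constant $c_1\le1$. In (a) and (b), the condition $a^2\ge Q^{-k}$ holds once $C'\ge8^k/c_1$.

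*(a)* Take $k=L-1$ and $f=(Bt_k,0,\dots,0)$. By (2), (11) and (13),

$$
S-N\le C_1\delta a^2+O(\eta^2)\le\varepsilon
$$

for small $c_1$ and $\eta$. By (12) and (13), $\|\nabla_xf\|_2\ge cR_k$ at every steep input. These inputs have probability greater than $\delta$.

*(b)* Take $k=L-2\ge2$ and place the block beside the label network of Appendix B. In layer $L-1$, add the neuron $a\sigma(t_k)$, read from the signal neurons. Connect it to the first output with weight $B/a\le a$. Its preactivation is nonzero almost surely, and it is inactive when $\chi=0$.

The gradients in layers $l\le k$ are either those of the block or zero. The label network adds only $O(\eta^2)$ to the squared activations there, so (11) still holds. In the last hidden layer,

$$
\|J_{L-1}\|_F^2\le\rho^2/\tau^2+a^2\chi,\qquad\|h_{L-1}\|^2\le\tau^2+a^2\chi .
$$

Since $a\le1$, equations (2), (8) and (11) give

$$
s\le S^*+C_1a^2\chi+O(\eta^2),\qquad\|f-y\|\le a^2\chi.\tag{14}
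$$

By (13), the classifier is $\varepsilon$-flattest for small $c_1$ and $\eta$. The label network is locally constant on the support, so the sensitivity at steep inputs is bounded below as in (a).

*(c)* Take $k=L-2\ge1$ and use only the control neurons and the label network. In layer $L-1$, add the neuron $a\sigma(t_{k+1})$ with zero outgoing weights. Regularity follows as in Lemma D.1. Then $f=y$ and $s\le S^*+Na^2\chi+O(\eta^2)$, so the classifier is $\varepsilon$-flattest for small $c_1$ and $\eta$. At steep inputs, the added neuron has gradient norm at least $aQ^{L-2}/(3\ell\delta)$. ∎

**Proof of Proposition 4.3.** Use $N$ parallel blocks with $q=\lfloor m/(8N)\rfloor$, $\xi=0$ and $a^2=c_1\varepsilon$. For large $C'$ we have $a^2\ge Q^{-k}$. In block $j$, let $t_1$ be a fixed nonconstant affine function of the $j$th input coordinate that maps the support into $(0,1)$. Connect this block to output $j$ as in (a) or (b) above, with one label network in the classification case. The width is at most $7qN+N\le m$.

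Squared norms add across blocks, so (11) and (14) hold with additional factors depending only on $N$. For small $c_1$ and $\eta$, this gives $s\le S_0+\varepsilon$ and the required error bound at almost every input.

Almost every input is steep for all blocks. There the Jacobian is a rectangular diagonal matrix. By (12), its diagonal entries have constant moduli, each at least $c\,m^{(k-1)/2}\varepsilon^{(k+1)/(2k)}$. Multiply the output weights of block $j$ by a factor in $[0,1]$ to make the $j$th modulus equal to $\lambda_j$. This increases neither $s$ nor the error. Finally, $\|W_1\|_2\le C_1A_1$ for small $\eta$, as used in Section 5. ∎

**Proof of Proposition 4.4.** Start from the preceding construction with $a^2=c_1\varepsilon$, ignoring the width constraint. Choose $q$ so large that $a^2\ge Q^{-k}$ and the prescribed singular values are attainable. Shift each $t_1$ slightly so that all $n$ inputs are steep.

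For each block and each $l$, keep the neurons indexed by $(l,i)$ only if $u_{l,i}\in(0,2)$ at some training input. At most $n$ indices $i$ remain. Near every training input, a deleted index contributes zero to $t_{l+1}$. By the derivative computations in Lemma D.1, a deleted signal triple also contributes zero to the gradients of earlier layers. Thus $f$ is unchanged near the training inputs, and $s$ does not increase there. The remaining width is at most $7Nn+N\le m$. ∎
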